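\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath}
\usepackage{algpseudocode,algorithm}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\setcopyright{none}

\begin{document}
\sloppy
\allowdisplaybreaks
\title{Compensated Minwise Hashing -- The Optimal Precision of Nearly Unbiased Collision Counts for Small Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
SuperMinHash estimates the Jaccard index $J$ of small sets with about half the variance of MinHash, by counting equal components in signatures of size $m$. We determine how far this factor can be lowered if the collision probability only has to be $J+o(1)$. For sets of size $m^{o(1)}$ from a large universe, $0<J<1$ fixed, and estimators that do not shrink the count, the optimal factor for the worst-case mean squared error is asymptotically
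\[
\frac{1-J}{(2-J)(3-J)}\le\frac16 .
\]
Assuming ideal hash functions, it is attained by exchanging $o(m)$ SuperMinHash components for bits that compensate the error of the others. A simple variant with the runtime complexity of SuperMinHash has a factor below $2/9$ for sets of size $o(\sqrt m)$. Another variant improves on MinHash for sets of every size.
\end{abstract}

\maketitle

\section{Introduction}
The similarity of two nonempty finite sets $A$ and $B$ is commonly measured by the Jaccard index
\begin{equation*}
J=\frac{|A\cap B|}{|A\cup B|}.
\end{equation*}
A signature scheme assigns $m$ random components to every set, such that $J$ can be estimated from the number $K$ of positions in which two signatures agree. A Hamming distance computation or an inverted index delivers this count and nothing else. We ask how precise it can be made. Throughout, we write $C=A\cap B$ and
\begin{equation*}
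a=|A\setminus B|,\quad b=|B\setminus A|,\quad c=|C|,\quad u=a+b+c .
\end{equation*}
All hash functions are assumed to be fully random.

\subsection{MinHash and SuperMinHash}
Each MinHash component \cite{Broder1997} is the element of the set with the smallest value under an independent hash function. The estimator $K/m$ is unbiased and has variance $J(1-J)/m$.

In SuperMinHash \cite{Ertl2017} the $j$-th hash value of an element $y$ is $r_j(y)+\pi_j(y)$, where $r_j(y)$ is uniform on $[0,1)$ and $\pi(y)$ is a random permutation of $\{0,\ldots,m-1\}$. This is Latin hypercube sampling \cite{McKay1979}. It multiplies the variance by an explicit factor $\alpha(m,u)<1$, which does not depend on $J$. The factor tends to $(u-1)/(2u-1)\approx 1/2$ as $m\to\infty$, and to $1$ as $u\to\infty$.

Other ways to correlate components include fast similarity sketching \cite{Dahlgaard2017}, ProbMinHash \cite{Ertl2019}, and re-randomized densification \cite{Li2019}. C-MinHash \cite{Li2021} improves on MinHash for a universe of known finite size. In all these schemes $K/m$ is exactly unbiased.

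\subsection{Other Estimators}
In $b$-bit minwise hashing \cite{Li2010} the count is corrected by an affine map. This saves space, but increases the variance for given $m$. The variance can be lowered if the estimator also sees the set sizes and which of two unequal hash values is smaller \cite{Li2011,Ertl2021}. Control variates have been applied to sketches in a similar spirit, see \cite{Kang2026} and its references. These methods need more than $K$ at comparison time. We will instead store control variates inside the signature, so that counting equal components subtracts them automatically.

\subsection{Outline}
We call a scheme \emph{nearly unbiased} if $\E K/m=J+o(1)$ as $m\to\infty$, uniformly over all pairs of sets. A randomly chosen component then remains a locality-sensitive hash for $J$ up to a vanishing error. We consider estimators $g(K)$ that are \emph{non-shrinking}, which means $g(i+1)-g(i)\ge1/m$ for all $i$. Some such condition is needed, because a constant estimator is perfect for one value of $J$.

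Section~\ref{sec:alg} constructs nearly unbiased schemes with a non-shrinking affine estimator whose bias is $o(m^{-1/2})$. For distinct sets of size $m^{o(1)}$ the mean squared error is at most $(J(1-J)\alpha^*(J)+o(1))/m$, where
\begin{equation}\label{eq:astar}
\alpha^*(J):=\frac{1-J}{(2-J)(3-J)} .
\end{equation}
For example, $\alpha^*(0.5)\approx0.133$ and $\alpha^*(0.9)\approx0.043$. Section~\ref{sec:lower} shows that on a large universe no nearly unbiased scheme with a non-shrinking estimator does better for sets of equal size. We are not aware of an earlier construction or lower bound of this kind. The longer calculations are in the appendix.

\section{Compensated Signatures}\label{sec:alg}
We split $m=M+\ell$ with $\ell=o(m)$. The first $M$ components form a SuperMinHash signature. For convenience we transform its hash values monotonically to
\begin{equation*}
X_{j,y}:=-\ln\bigl(1-(r_j(y)+\pi_j(y))/M\bigr).
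\end{equation*}
For each $j$ the vector $X_j=(X_{j,y})_y$ has independent standard exponential entries. Expectations and variances of a function of a single vector $x$ refer to this distribution. Let $h_A(x):=\min_{y\in A}x_y$, and let $w_A(x)$ be the minimizing element. Component $j$ is $w_A(X_j)$. With the indicator function $I$, it agrees for $A$ and $B$ if and only if $k(X_j)=1$, where
\begin{equation*}
k(x):=I(w_{A\cup B}(x)\in C).
\end{equation*}

The count $\sum_jk(X_j)$ fluctuates by about $\sqrt m$. Much of this can be explained from $A$ alone. If an element wins too many components of $A$, it causes too many collisions whenever it also belongs to $B$. We use the remaining $\ell$ components to cancel this effect. They add noise of order $\sqrt\ell$ only.

\subsection{Compensation Bits}
Let $\omega=(z,\sigma)$ consist of a standard exponential value $z_y$ and a uniform sign $\sigma_y$ for every element, all independent. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\omega)$. The one-bit MinHash $\Phi_A(\omega):=\sigma_{w_A(z)}$ satisfies $\langle\Phi_A,\Phi_B\rangle=J$.

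Suppose that for each set $A$ we have chosen a map $x\mapsto\Gamma_A(x)\in L^2(\omega)$ that involves only elements of $A$. Put
\begin{equation*}
\psi_A:=\frac4\ell\sum_{j=0}^{M-1}\bigl(\Gamma_A(X_j)-\E\Gamma_A(X_j)\bigr),
\end{equation*}
and let $\Psi_A$ be $\Phi_A/2-\psi_A$ clipped to $[-1,1]$. Take independent copies $\omega_0,\ldots,\omega_{\ell-1}$ of $\omega$, shared by all sets. The $i$-th \emph{compensation bit} of $A$ is a sign with mean $\Psi_A(\omega_i)$. It is drawn with a coin obtained by hashing the pair $(A,i)$, so different sets use independent coins. Representing inner products by biased random bits is a familiar device in communication complexity \cite{Kremer1999}.

Whatever $\Gamma_A$ is, we have $|\E K/m-J|\le\ell/m$, so the scheme is nearly unbiased. Our estimator is
\begin{equation}\label{eq:est}
\hat J:=\frac{K-\ell/2}{M+\ell/8}.
\end{equation}
It is non-shrinking. We analyze it for $A\ne B$. For $A=B$ it exceeds $1$, so capping it at $1$ gives the exact answer, and capping never increases the error.

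\begin{lemma}\label{lem:bits}
Let $A\neq B$, $\tilde\gamma_{AB}(x):=\langle\Gamma_A(x),\Phi_B\rangle$, and $f:=k-\tilde\gamma_{AB}-\tilde\gamma_{BA}$. Then
\begin{equation}\label{eq:decomp}
(M+\ell/8)(\hat J-J)=\sum_{j}\bigl(f(X_j)-\E f\bigr)+R+\nu ,
\end{equation}
where $|R|\le\ell(\|\psi_A\|^2+\|\psi_B\|^2)$, $\E\nu=0$, and $\E\nu^2\le\ell/4$.
\end{lemma}
\begin{proof}
Given the $X_j$, the number of agreeing bits is binomial with $\ell$ trials and success probability $(1+\langle\Psi_A,\Psi_B\rangle)/2$. Let $\nu$ be its deviation from the conditional mean.

Write $D_A:=\Psi_A-\Phi_A/2$. Pointwise we have $|D_A|\le|\psi_A|$ and
\begin{equation*}
|D_A+\psi_A|\le\max(0,|\psi_A|-1/2)\le\psi_A^2/2 .
\end{equation*}
Expanding $(\Phi_A/2+D_A)(\Phi_B/2+D_B)$ shows that $\langle\Psi_A,\Psi_B\rangle$ differs from
\begin{equation*}
\tfrac14J-\tfrac12\langle\psi_A,\Phi_B\rangle-\tfrac12\langle\psi_B,\Phi_A\rangle
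\end{equation*}
by at most $\|\psi_A\|^2+\|\psi_B\|^2$. Now insert the definition of $\psi_A$ and $\psi_B$, add $\sum_jk(X_j)$, and use $\E k=J$.
\end{proof}

\subsection{Choice of the Compensation}
By Lemma~\ref{lem:bits} we can subtract any control variate of the form $\langle\Gamma_A(x),\Phi_B\rangle$, provided that $\Gamma_A$ has a moderate norm. The difficulty is that $\Gamma_A$ must not depend on $B$. We use the following building block.

Let $n:=|A|$ and let $L\ge1$ be a parameter. For a nonempty $W\subseteq A$ fix an element $w\in W$ and abbreviate $s:=z_w$. For $0\le t\le L/n$ define
\begin{align*}
T_{W,t}(\omega):={}&\sigma_w\,Ln\,e^{s}\,I\bigl(\tfrac1{Ln}\le s-t\le\tfrac2{Ln}\bigr)\prod_{y\in A\setminus W}e^sI(z_y>s)\\
&\cdot\prod_{y\in W\setminus\{w\}}\Bigl(e^sI(z_y>s)-\frac{I(z_y<s)}{1-e^{-s}}\Bigr),
\end{align*}
and let $T_{W,t}:=0$ for $t>L/n$.

\begin{lemma}\label{lem:probe}
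Let $\lambda:=\int_1^2e^{-b\theta/(Ln)}d\theta$. For $0\le t\le L/n$,
\begin{equation*}
\langle T_{W,t},\Phi_B\rangle=\lambda\,I(W\subseteq B)\,e^{-bt},\qquad
\|T_{W,t}\|^2\le e^{L+2}(2Ln)^{|W|}.
\end{equation*}
\end{lemma}
\begin{proof}
Averaging over the signs turns $\sigma_w\Phi_B$ into $I(w\in B)\prod_{y\in B\setminus\{w\}}I(z_y>s)$. Given $s$, the other elements contribute independent factors. The mean of such a factor is $1$ for $y\in A\setminus W$, it is $I(y\in B)$ for $y\in W\setminus\{w\}$, and it is $e^{-s}$ for $y\in B\setminus A$. Integration over $s$ gives the first claim.

The factors in the two products have conditional second moments $e^s$ and $e^s/(1-e^{-s})$, respectively. Hence
\begin{equation*}
\|T_{W,t}\|^2=(Ln)^2\int_{t+1/(Ln)}^{t+2/(Ln)}e^{ns}(1-e^{-s})^{1-|W|}\,ds .
\end{equation*}
On this interval $ns\le L+2$ and $1/(1-e^{-s})\le1+1/s\le2Ln$.
\end{proof}

Fix a degree $d\ge1$ and a size limit $U\ge1$. For $n>U$ we set $\Gamma_A:=0$. For $n\le U$ let $x'$ be an independent copy of $x$. For $S\subseteq A$ let $h^S$ be the minimum of the values $x_y$ with $y\in S$ and $x'_y$ with $y\in A\setminus S$. Let $Z$ be the number of $y\in A$ with $\min(x_y,x'_y)\le L/n$. We set
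\begin{align}
\Gamma_A(x):={}&T_{\{w_A(x)\},h_A(x)}\label{eq:Gamma}\\
&-\E_{x'}\Bigl[I(Z\le L^2)\sum_{\substack{W\subseteq A\\2\le|W|\le d}}\ \sum_{S\subseteq W}(-1)^{|W\setminus S|}\,T_{W,h^S}\Bigr].\nonumber
\end{align}
The first term reproduces, approximately, the conditional collision probability given the hash values of $A$. When both sets subtract it, the fluctuation caused by $C$ alone is subtracted twice. The second term repairs this for interactions of up to $d$ elements. Single elements need no repair, because the stratification of SuperMinHash already removes their effect.

For $d=1$ the second term is empty. The resulting procedure is Algorithm~\ref{alg:comp}.

\begin{algorithm}[t]
\caption{Compensated signature for $d=1$.}
\label{alg:comp}
\begin{algorithmic}
\Require the $n$ distinct elements of $A$
\Ensure $(w_0,\ldots,w_{M-1},\beta_0,\ldots,\beta_{\ell-1})$
\State $(w_j,h_j)_{j<M}\gets$ SuperMinHash minimizers and minima
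\State $(v_i,s_i)_{i<\ell}\gets$ independent MinHash minimizers and minima
\State \Comment{all hash values are standard exponential}
\For{$i\gets0,1,\ldots,\ell-1$}
\State $Q\gets[s_i-\frac2{Ln},s_i-\frac1{Ln}]\cap[0,\frac Ln]$
\State $q\gets|\{j: w_j=v_i,\ h_j\in Q\}|-M\int_Qe^{-nt}dt$
\If{$n>U$} $q\gets0$ \EndIf
\State $\sigma\gets$ random sign obtained by hashing $(v_i,i)$
\State $\tau\gets$ uniform value in $[-1,1]$ obtained by hashing $(A,i)$
\State $\beta_i\gets I\bigl(\tau<\sigma\cdot(\frac12-4Ln\,e^{ns_i}q/\ell)\bigr)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Precision}
The part of the variance that cannot be compensated turns out to be
\begin{equation}\label{eq:V}
V(a,b,c):=\frac cu-\frac c{u+a}-\frac c{u+b}+\frac c{u+a+b}.
\end{equation}
It vanishes if one set contains the other. For given $c$ and $a+b$, convexity shows that it is largest at $a=b$. Substituting $a=b=u(1-J)/2$ gives
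\begin{equation}\label{eq:Vmax}
V(a,b,c)\le J(1-J)\,\alpha^*(J),\quad\text{with equality if }a=b .
\end{equation}

\begin{theorem}\label{thm:small}
Fix $d\ge1$, let $U=o(m^{1/(2d)})$ and $\ell=\lceil m^{3/4}U^{d/2}\rceil$, and let $L\to\infty$ sufficiently slowly. Then the following holds uniformly over all $A\ne B$. The bias of \eqref{eq:est} is $o(m^{-1/2})$. If $|A|,|B|\le U$, then
\begin{equation}\label{eq:main}
m\E(\hat J-J)^2\le V(a,b,c)+\frac{J(1-J)^2}{2-J}\Bigl(\frac J2\Bigr)^d+o(1).
\end{equation}
For all other pairs, $m\E(\hat J-J)^2\le J(1-J)\,\alpha(M,u)+o(1)$.
\end{theorem}

The proof is in the appendix. The last statement says that asymptotically nothing is lost relative to SuperMinHash above the size limit. For $d=1$ and sets of size $o(\sqrt m)$, \eqref{eq:Vmax} and \eqref{eq:main} give the factor
\begin{equation*}
\frac{1-J}{2-J}\Bigl(\frac1{3-J}+\frac J2\Bigr)<\frac29 ,
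\end{equation*}
which tends to $0$ as $J\to1$. If $U=m^{o(1)}$, the theorem applies for every fixed $d$. Letting $d$ grow slowly enough gives the following.

\begin{corollary}\label{cor:opt}
For $U=m^{o(1)}$ there is a nearly unbiased scheme whose estimator \eqref{eq:est} satisfies
\begin{equation*}
m\E(\hat J-J)^2\le V(a,b,c)+o(1)\le J(1-J)\,\alpha^*(J)+o(1),
\end{equation*}
uniformly over all distinct sets with at most $U$ elements.
\end{corollary}

The error terms are additive. The factors quoted above therefore refer to $J$ bounded away from $0$ and $1$.

\subsection{Large Sets}
The size limit is needed because $\|\Gamma_A\|$ grows with $n$. A weaker compensation avoids it. Let the first $M$ components be independent MinHash components, and take
\begin{equation}\label{eq:Gamma0}
\Gamma_A(x):=\frac1n\sum_{y\in A}T_{\{y\},h_A(x)}
\end{equation}
for every $A$. In Algorithm~\ref{alg:comp} this amounts to dropping the size test and replacing the count in $q$ by $|\{j:h_j\in Q\}|/n$.

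\begin{theorem}\label{thm:large}
Use \eqref{eq:Gamma0} with $\ell=\lceil m^{3/4}\rceil$, and let $L\to\infty$ sufficiently slowly. Uniformly over all $A\ne B$ of any size, the bias of \eqref{eq:est} is $o(m^{-1/2})$ and
\begin{equation*}
m\E(\hat J-J)^2\le J(1-J)-\Delta+o(1),
\end{equation*}
where
\begin{equation*}
\Delta:=J^2\Bigl(\frac{a^2}{u^2-a^2}+\frac{b^2}{u^2-b^2}-\frac{2abc}{(u-a)(u-b)(u+a+b)}\Bigr).
\end{equation*}
Moreover, $\Delta>0$ whenever $0<J<1$.
\end{theorem}

The gain $\Delta$ depends only on the ratios $a:b:c$, so it persists for $u\gg m$. For nested sets the factor relative to MinHash is $1/(2-J)$. For sets of equal size the gain is modest, with a factor of $127/135$ at $J=1/2$.

\subsection{Runtime}
Consider Algorithm~\ref{alg:comp} or its variant \eqref{eq:Gamma0} on an input without duplicates. SuperMinHash takes expected time $\mathcal O(n+m\log^2m)$ \cite{Ertl2017}. Independent exponential minima and their minimizers can be computed within the same bound by ProbMinHash \cite{Ertl2019}. Both need only one pass. During this pass we also count the elements and accumulate a fingerprint of $A$, such as the XOR of element hashes, to seed the coins.

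After sorting the first $M$ components, each value $q$ is found by binary search. The total expected time is therefore $\mathcal O(n+m\log^2m)$. As with densification, the finished signatures cannot be merged. We make no runtime claim for $d\ge2$.

\section{Lower Bound}\label{sec:lower}
We now allow any random map from sets to signatures $(s_0(A),\ldots,s_{m-1}(A))$. The components may take arbitrary values and may depend on each other in any way. They need not be minima of hash values.

\subsection{Nearly Unbiased Schemes}
\begin{theorem}\label{thm:lower}
Let $a,c\ge1$ and $N\ge6$, and let the universe have at least $c+Na$ elements. Suppose that $|\E K/m-J|\le\eta$ for all pairs of nonempty sets whose union has at most $c+4a$ elements. Then for every non-shrinking estimator $g$ there is a pair with $|A\cap B|=c$ and $|A\setminus B|=|B\setminus A|=a$ for which
\begin{equation*}
m\E(g(K)-J)^2\ge J(1-J)\,\alpha^*(J)-40\eta-\frac{m+6}N .
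\end{equation*}
\end{theorem}

For $\eta\to0$ and $N/m\to\infty$ this matches Corollary~\ref{cor:opt}. The bound holds even if $g$ may depend on $|A|$ and $|B|$.

\begin{proof}
Let $J=c/(c+2a)$. Extend $g$ piecewise linearly to $[0,m]$, and let $\mu\in[0,m]$ minimize $|g(\mu)-J|$. Then $|g(K)-J|\ge|K-\mu|/m$.

Choose disjoint sets $C,D_1,\ldots,D_N$ with $|C|=c$ and $|D_i|=a$, and let $A_i:=C\cup D_i$.

\emph{Step 1: Correlation between components does not help.} This is a trace argument in the style of the Welch bound \cite{Welch1974}. Fix the randomness. Define $N\times N$ matrices $G^j$ and vectors $v^j$ by
\begin{equation*}
G^j_{il}:=I(s_j(A_i)=s_j(A_l)),\qquad v^j_i:=I(s_j(A_i)=s_j(C)).
\end{equation*}
The matrix $G^j$ is the sum of the outer products of the indicator vectors of its equivalence classes, and $v^j$ is one of these vectors or zero. Hence $G^j\succeq v^j(v^j)^{\mathsf T}$.

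Let $G:=\sum_jG^j$, whose entries are the collision counts. Let $P$ be the projection orthogonal to the all-ones vector $\mathbf 1$, and let $p_j$ be the mean of the entries of $v^j$. The trace of a product of two positive semidefinite matrices is nonnegative. Therefore, in the Frobenius norm,
\begin{align*}
\|G-\mu\mathbf 1\mathbf 1^{\mathsf T}\|_F^2&\ge\|PGP\|_F^2\ge\sum_j\|PG^jP\|_F^2\\
&\ge\sum_j|Pv^j|^4=N^2\sum_jp_j^2(1-p_j)^2 .
\end{align*}
The diagonal contributes at most $Nm^2$ to the left side. Taking expectations, some pair $i\ne l$ satisfies
\begin{equation}\label{eq:step1}
\frac{\E(G_{il}-\mu)^2}m\ge\frac1m\sum_j\E\bigl(p_j^2(1-p_j)^2\bigr)-\frac mN .
\end{equation}

\emph{Step 2: A typical component behaves like a minimum.} Let $j$ be uniformly random and write $s=s_j$. For nonempty sets $S$ and $S'$ consider
\begin{equation*}
I(s(S)=s(S\cup S'))+I(s(S')=s(S\cup S'))-I(s(S)=s(S')).
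\end{equation*}
This variable is at most $1$, and it is at most $0$ if $s(S\cup S')$ equals neither $s(S)$ nor $s(S')$. The same combination of the three Jaccard indices equals $1$, so its mean is at least $1-3\eta$. Thus, for $|S\cup S'|\le c+4a$,
\begin{equation}\label{eq:union}
\Pr\bigl(s(S\cup S')\notin\{s(S),s(S')\}\bigr)\le3\eta .
\end{equation}

Take $r\in\{2,3,4\}$ distinct sets $A_i$ with union $Y$. Let $q$ be the probability that $s(A_i)=s(C)$ for all of them. By assumption, $\Pr(s(Y)=s(C))$ is within $\eta$ of $c/(c+ra)$.

If all $s(A_i)$ equal $s(C)$, then so does $s(Y)$, unless one of $r-1$ events of type \eqref{eq:union} occurs. Conversely, suppose $s(Y)=s(C)\ne s(A_i)$. Then either the event \eqref{eq:union} occurs for $A_i$ and $Y\setminus A_i$, or the disjoint sets $C$ and $Y\setminus A_i$ collide. This has probability at most $4\eta$ for each $i$. Consequently,
\begin{equation*}
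-(4r+1)\eta\le q-\frac c{c+ra}\le(3r-2)\eta .
\end{equation*}
For any four distinct indices, say $1,2,3,4$, we obtain
\begin{align*}
&\E\bigl(v^j_1v^j_2(1-v^j_3)(1-v^j_4)\bigr)\\
&\qquad\ge\frac c{c+2a}-\frac{2c}{c+3a}+\frac c{c+4a}-(9+14+17)\eta\\
&\qquad=V(a,a,c)-40\eta .
\end{align*}

The quantity $p_j^2(1-p_j)^2$ is the average of this nonnegative product over all index quadruples. A fraction of at most $6/N$ of them contains a repetition. Hence the average over $j$ in \eqref{eq:step1} is at least $V(a,a,c)-40\eta-6/N$, and \eqref{eq:Vmax} completes the proof.
\end{proof}

\subsection{Exactly Unbiased Schemes}
The small deviation from $\E K/m=J$ is essential for Section~\ref{sec:alg}. If $\eta=0$, the event in \eqref{eq:union} has probability zero and disjoint sets never collide. Each component of $Y=A\cup B$ then agrees with that of exactly one singleton $\{y\}\subseteq Y$, and $A$ and $B$ collide there if and only if $y\in C$. Such schemes are thus minwise schemes, in line with the completeness theorem of Broder and Mitzenmacher \cite{Broder2001}.

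Let $n_y$ be the number of components assigned to $y$, so that $K=\sum_{y\in C}n_y$. Average over all pairs with union $Y$ and given $a,b,c$. The formula for sampling without replacement shows that $K/m$ has average variance
\begin{equation*}
\frac{J(1-J)}m\cdot\frac{u\E\sum_yn_y^2-m^2}{m(u-1)} .
\end{equation*}
The second factor does not depend on how $Y$ is split. An exactly unbiased scheme therefore cannot favor similar or nested pairs as Corollary~\ref{cor:opt} does. Since $\sum_yn_y^2\ge m$, the factor is also at least $(u-m)/(u-1)$, which rules out the gain of Theorem~\ref{thm:large} for $u\gg m$.

\section{Conclusion}
For sets of size $m^{o(1)}$ from a large universe, the factor of about $1/2$ achieved by SuperMinHash can be replaced by $\alpha^*(J)\le1/6$. Among nearly unbiased schemes with non-shrinking estimators, this is asymptotically the best worst-case factor. The improvement changes only a vanishing fraction of the signature, and comparing two signatures still only requires counting equal components.

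Our results are asymptotic, and we have not tuned $\ell$ and $L$ for practical signature sizes. For sets of size $m^{\Omega(1)}$ the upper bounds do not match Theorem~\ref{thm:lower}, and the optimal factor remains open.

\appendix
\section*{Appendix}
We prove Theorems~\ref{thm:small} and \ref{thm:large} by estimating the terms of \eqref{eq:decomp}.

\subsection*{Standard Tools}
A square-integrable function $f$ of independent variables $x_y$ has the orthogonal Hoeffding decomposition $f=\sum_Wf_W$ \cite{Hoeffding1948,Efron1981}, where
\begin{equation}\label{eq:hoeff}
f_W=\sum_{S\subseteq W}(-1)^{|W\setminus S|}\E(f\mid x_S).
\end{equation}
The term $f_W$ depends only on $x_W$ and has mean zero in each of these variables. We have $\E(f\mid x_S)=\sum_{W\subseteq S}f_W$.

The vectors $X_0,\ldots,X_{M-1}$ of SuperMinHash form a Latin hypercube sample. Owen \cite{Owen1997} showed that for such a sample and every square-integrable $f$,
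\begin{equation}\label{eq:owen}
\Var\sum_jf(X_j)\le\frac{M^2}{M-1}\Var f .
\end{equation}
Moreover, the sums $\sum_jf_W(X_j)$ for different $W$ are uncorrelated. To see this, condition on the hash values of all elements except one in the symmetric difference of the two index sets.

\subsection*{Ideal Control Variates}
We have
\begin{equation*}
\E(k\mid x_A)=I(w_A\in C)\,e^{-bh_A},\qquad\E(k\mid x_C)=e^{-(a+b)h_C},
\end{equation*}
where $h_\emptyset=\infty$. The minimum $h_A$ is exponential with rate $|A|$ and independent of $w_A$. The second moments of these two functions are therefore $c/(u+b)$ and $c/(u+a+b)$. Inclusion--exclusion gives
\begin{equation}\label{eq:mixed}
\sum_{W\not\subseteq A,\ W\not\subseteq B}\E k_W^2=V(a,b,c).
\end{equation}

Let $\xi_y(t):=e^tI(x_y>t)-1$, which has mean zero. Then $I(h_S>t)=e^{-|S|t}\prod_{y\in S}(1+\xi_y(t))$ and
\begin{equation*}
e^{-\beta h_S}=1-\beta\int_0^\infty e^{-\beta t}I(h_S>t)\,dt .
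\end{equation*}
Apply this with $(S,\beta)=(C,a+b)$ and with $(S,\beta)=(A,b)$. In both cases $|S|+\beta=u$. For nonempty $W\subseteq C$ we find
\begin{equation}\label{eq:kW}
k_W=-(a+b)\int_0^\infty e^{-ut}\prod_{y\in W}\xi_y(t)\,dt,\quad
(e^{-bh_A})_W=\frac{b\,k_W}{a+b}.
\end{equation}
Since $\E(\xi_y(s)\xi_y(t))=e^{\min(s,t)}-1$, for $|W|=i$ we get
\begin{equation*}
\E k_W^2=\frac{2(a+b)^2}u\int_0^\infty e^{-2us}(e^s-1)^i\,ds=\frac{(1-J)^2}{\binom{2u-1}i}.
\end{equation*}
Let $t_i:=\binom ci/\binom{2u}i\le(J/2)^i$. Then $\binom ci/\binom{2u-1}i=\frac2{2-J}(t_i-t_{i+1})$, and telescoping yields
\begin{equation}\label{eq:tail}
\sum_{W\subseteq C,\ |W|>d}\E k_W^2\le\frac{J(1-J)^2}{2-J}\Bigl(\frac J2\Bigr)^d .
\end{equation}

The ideal control variate for $|A|\le U$ is
\begin{equation}\label{eq:gamma}
\gamma_{AB}:=\E(k\mid x_A)-\sum_{W\subseteq C,\ 2\le|W|\le d}(e^{-bh_A})_W .
\end{equation}
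For $|A|>U$ we set $\gamma_{AB}:=0$. By \eqref{eq:kW}, $\gamma_{AB}$ is a combination of the terms $k_W$ with coefficients in $[0,1]$. In particular, $\Var\gamma_{AB}\le\Var k\le J$.

Let $f^*:=k-\gamma_{AB}-\gamma_{BA}$. If both sets have at most $U$ elements, \eqref{eq:kW} shows that
\begin{equation}\label{eq:fstar}
f^*=-J+\sum_{W\not\subseteq A,\,W\not\subseteq B}k_W-\sum_{W\subseteq C,\,|W|>d}k_W-\sum_{y\in C}k_{\{y\}} .
\end{equation}
For $y\in C$ the function $k_{\{y\}}$ is monotone, with a range of length at most $1$. The sum $\sum_jk_{\{y\}}(X_j)$ consists of independent terms, one for each of the $M$ strata of $X_{\cdot,y}$, whose ranges have total length at most $1$. Its variance is thus at most $1/4$. Together with \eqref{eq:owen}, \eqref{eq:mixed}, and \eqref{eq:tail} this gives
\begin{equation}\label{eq:ideal}
\Var\sum_jf^*(X_j)\le\frac{M^2}{M-1}\Bigl(V(a,b,c)+\frac{J(1-J)^2}{2-J}\Bigl(\frac J2\Bigr)^d\Bigr)+\frac U4 .
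\end{equation}

If at least one set has more than $U$ elements, $f^*$ is a combination of the $k_W$ with coefficients in $[0,1]$. The corresponding sums are uncorrelated, so
\begin{equation}\label{eq:ideal2}
\Var\sum_jf^*(X_j)\le\Var\sum_jk(X_j)=MJ(1-J)\,\alpha(M,u).
\end{equation}

\subsection*{Approximation Error}
Let $n=|A|\le U$. Suppose some $y\in W$ has $\min(x_y,x'_y)>L/n$. Adding $y$ to $S$ or removing it then leaves $T_{W,h^S}$ unchanged, so the inner sum in \eqref{eq:Gamma} vanishes. At most $(1+2Z)^d$ pairs $(W,S)$ remain. Lemma~\ref{lem:probe} therefore gives
\begin{equation}\label{eq:norm}
\|\Gamma_A(x)\|^2=\mathcal O_{L,d}(n^d)\quad\text{for all }x .
\end{equation}
Note also that $\Gamma_A(x)$ does not change if an entry of $x$ greater than $L/n$ is replaced by another such value.

By Lemma~\ref{lem:probe} and \eqref{eq:hoeff}, $\tilde\gamma_{AB}/\lambda$ is obtained from \eqref{eq:gamma} by two modifications.

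First, $e^{-bh_A}$ is multiplied by $I(h_A\le L/n)$ in both terms. Since $\Pr(h_A>L/n)=e^{-L}$ and a partial sum of Hoeffding terms is an orthogonal projection, this changes the function by at most $2e^{-L/2}$ in root mean square.

Second, the indicator $I(Z\le L^2)$ is inserted. By the count above and Jensen's inequality, the mean square of this change is at most $\E\bigl((1+2Z)^{2d}I(Z>L^2)\bigr)$. The variable $Z$ is binomial with mean at most $2L$, so $\E2^Z\le e^{2L}$. Hence the mean square is at most
\begin{equation*}
e^{2L}\sup_{i>L^2}(1+2i)^{2d}\,2^{-i},
\end{equation*}
which tends to $0$ as $L\to\infty$.

Finally, $0\le1-\lambda\le\min(1,2b/(Ln))$ gives
\begin{equation*}
(1-\lambda)^2\Var\gamma_{AB}\le\frac{2b}{Ln}\cdot\frac cu\le\frac2L .
\end{equation*}
Altogether, for a quantity $\varepsilon_L$ that depends only on $L$ and $d$,
\begin{equation}\label{eq:approx}
\Var(\tilde\gamma_{AB}-\gamma_{AB})\le\varepsilon_L,\qquad\lim_{L\to\infty}\varepsilon_L=0 .
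\end{equation}

\subsection*{Remainder}
\begin{lemma}\label{lem:fourth}
Let $\|\Gamma_A(x)\|\le D$ for all $x$. Assume either that the $X_j$ are independent, or that they come from SuperMinHash, $n\le M$, and $\Gamma_A$ ignores the values of entries greater than $L/n$. Then $\E\|\psi_A\|^4=\mathcal O(L^2M^2D^4/\ell^4)$.
\end{lemma}
\begin{proof}
We write $\ell\psi_A/4$ as the final value of a Doob martingale with at most $2LM$ steps and increments of norm at most $4D$. In the independent case we expose the $X_j$ one at a time.

In the other case only the lowest $\min(M,\lfloor LM/n\rfloor+1)$ strata of an element can contain a value of at most $L/n$. For each element and each such stratum in turn, we expose the value and the component that receives it. This takes at most $LM+n\le2LM$ steps. Two outcomes of a step, with components $j$ and $j'$, can be coupled by transposing $j$ and $j'$ in the rest of this element's permutation. Only the summands $j$ and $j'$ then differ, which proves the bound on the increments.

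Let $(Y_i)$ be a Hilbert space valued martingale with $Y_0=0$ and increments of norm at most $\rho$. Then $\E\|Y_i\|^2\le i\rho^2$. Squaring the expansion of $\|Y_{i+1}\|^2$ gives
\begin{equation*}
\E\|Y_{i+1}\|^4\le\E\|Y_i\|^4+10\rho^2\E\|Y_i\|^2+2\rho^4 .
\end{equation*}
Hence $\E\|Y_i\|^4\le5i^2\rho^4$, and the claim follows.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:small}}
Let $\delta:=(U^{2d}/m)^{1/4}$, which tends to $0$. Then $\ell=\lceil\delta m\rceil$ and $U\le M$ for large $m$. Lemmas~\ref{lem:bits} and \ref{lem:fourth} together with \eqref{eq:norm} give
\begin{equation*}
\E R^2=\mathcal O_{L,d}(M^2U^{2d}/\ell^2)=\mathcal O_{L,d}(\delta^2m).
\end{equation*}
We let $L\to\infty$ so slowly that this is $o(m)$. As $R$ is the only term in \eqref{eq:decomp} whose mean can be nonzero, the bias is $o(m^{-1/2})$.

We also have $\E\nu^2=o(m)$. By \eqref{eq:owen} and \eqref{eq:approx}, the sum $\sum_j(f-f^*)(X_j)$ has variance $o(m)$. The triangle inequality applied to \eqref{eq:decomp} now yields
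\begin{equation*}
m\E(\hat J-J)^2\le\frac1m\Var\sum_jf^*(X_j)+o(1).
\end{equation*}
The theorem follows from \eqref{eq:ideal} and \eqref{eq:ideal2}. None of the error terms depends on $A$ or $B$. \qed

\subsection*{Proof of Theorem~\ref{thm:large}}
The functions $T_{\{y\},t}$ for different $y$ have disjoint supports, because $T_{\{y\},t}$ vanishes unless $w_A(z)=y$. Hence \eqref{eq:Gamma0} satisfies $\|\Gamma_A(x)\|^2\le2Le^{L+2}$, regardless of $n$. Lemma~\ref{lem:fourth} gives $\E R^2=\mathcal O_L(\sqrt m)$.

By Lemma~\ref{lem:probe}, $\tilde\gamma_{AB}=\lambda\,\gamma_{AB}\,I(h_A\le L/n)$, where now
\begin{equation*}
\gamma_{AB}:=\frac cn\,e^{-bh_A}=\E(k\mid h_A).
\end{equation*}
Again $\Var\gamma_{AB}\le J$, so \eqref{eq:approx} holds as before. The previous proof then gives the bias bound and
\begin{equation*}
m\E(\hat J-J)^2\le\Var(k-\gamma_{AB}-\gamma_{BA})+o(1).
\end{equation*}

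Since $\gamma_{AB}$ is a conditional expectation of $k$, and $n=u-b$,
\begin{equation*}
\Cov(k,\gamma_{AB})=\Var\gamma_{AB}=\frac{c^2}{n^2}\Bigl(\frac n{n+2b}-\frac{n^2}{u^2}\Bigr)=\frac{J^2b^2}{u^2-b^2}.
\end{equation*}
The integral representation of $e^{-\beta h_S}$ gives
\begin{align*}
\Cov(e^{-bh_A},e^{-ah_B})&=ab\int_0^\infty\!\!\!\int_0^\infty e^{-u(s+t)}\bigl(e^{c\min(s,t)}-1\bigr)\,ds\,dt\\
&=\frac{abc}{u^2(u+a+b)} .
\end{align*}
Multiplying by $c^2/((u-a)(u-b))$ gives $\Cov(\gamma_{AB},\gamma_{BA})$. Collecting the terms, we obtain $\Var(k-\gamma_{AB}-\gamma_{BA})=J(1-J)-\Delta$.

Finally, let $0<J<1$. If $ab=0$, then $\Delta>0$ is immediate. Otherwise, $c\le\sqrt{(u-a)(u-b)}$ and $u+a+b>\sqrt{(u+a)(u+b)}$. The subtracted term in $\Delta$ is therefore less than twice the geometric mean of the other two, and $\Delta>0$. \qed

\end{document}
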